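# The Bingham Distribution: Closed-Form Bounds for Maximum-Likelihood Estimation in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sra and Karp (*J. Multivariate Anal.* 114, 2013) enclosed the maximum-likelihood concentration of a Watson distribution between elementary functions. We ask whether such bounds survive when the rank-one parameter of the Watson model becomes an arbitrary symmetric matrix, as in the Bingham model. They do: each of their three bounds says that a variance is nonnegative, and in that form it extends to any number of parameters. Our main result is an enclosure whose constants do not depend on the dimension. If $S$ is the scatter matrix, the explicit matrix $-\frac12S^{-1}+S/\operatorname{tr}S^2$ determines every Bingham concentration to within a factor between $0.74$ and $1.45$, for all data and all dimensions. Even its second, correction term is right to within an absolute factor, which tends to $1$ as the stable rank of $S$ grows. The log-likelihood lost per observation is at most an absolute constant divided by the cube of the stable rank.

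## 1 Introduction

The Bingham distribution is a centred Gaussian conditioned to lie on the unit sphere. The conditioning is costly. A Gaussian is fitted by inverting the scatter matrix, whereas a Bingham distribution is fitted by solving coupled equations in a hypergeometric function of many variables.

For the Watson subfamily only one equation remains, and Sra and Karp (2013) localised its root by three closed-form bounds $L$, $B$ and $U$. We look for bounds on the whole system, for three reasons: (i) axial data are seldom rotationally symmetric about one axis; (ii) mixture-modelling requires solving the system many times; and (iii) even in the Watson case, the interval given by $L$, $B$ and $U$ can have width proportional to the dimension.

### 1.1 Related Work

The model and its likelihood equations are due to Bingham (1974). They are usually handled through asymptotic expansions (Kent, 1987; Bagyan and Richards, 2023), saddlepoint approximations (Kume and Wood, 2005) or numerical integration (Chen and Tanaka, 2020). Dryden (2005) studies Gaussian approximations in high dimensions. For the one-variable Kummer ratio, further bounds were found by Sablica and Hornik (2022); see also Segura (2024).

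The closest multivariate results come from liquid-crystal theory. Shi et al. (2026), in dimensions two and three, and Wu et al. (2026), in every dimension, prove that the Bingham entropy differs from a log-determinant by a Lipschitz function. Equivalently, in each fixed dimension the estimate differs from $-\frac12S^{-1}$ by a bounded matrix, modulo multiples of the identity. Theorem 3.3 below gives the sign and size of this difference for every concentration and every $S$, with numerical constants valid in all dimensions. We know of no earlier bound of this kind.

We borrow several tools. The link with gamma convolutions and the expression of derivatives by raised parameters are in Kume and Wood (2005, 2007). Lemma A.2 is closely related to results of Efron (1965) and Sato and Yamazato (1978), and we claim no novelty for it. First-crossing arguments are standard for scalar ratios of special functions (Segura, 2024). The penalisation in Lemma A.5 imitates the Omori–Yau maximum principle. The main new ingredient is the comparison principle of Lemma A.3.

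## 2 Background

The Bingham distribution with symmetric $p\times p$ parameter $K$ has density proportional to $e^{x^TKx}$ on $\mathbb S^{p-1}$, where $p\ge2$. Adding a multiple of the identity to $K$ changes nothing. If $K$ has eigenvalues $\kappa_1\ge\dots\ge\kappa_p$, the *concentrations* are the gaps $\kappa_1-\kappa_j$. The Watson distribution is the case where $K$ has rank one.

For $\mathbf a=(a_1,\dots,a_m)$ with positive entries, put $c=\sum_i a_i$ and
$$M(\mathbf a;\boldsymbol\kappa)=\mathbb E\,e^{\boldsymbol\kappa\cdot y},\qquad y\sim\text{Dirichlet}(\mathbf a).$$
Let $P_{\mathbf a,\boldsymbol\kappa}$ be the Dirichlet law reweighted by $e^{\boldsymbol\kappa\cdot y}/M$. In an eigenbasis of $K$, the squared coordinates of a Bingham vector have this law, with $m=p$ and all $a_i=\frac12$. We call this *the Bingham case*.

### 2.1 Maximum Likelihood Estimation

Suppose the scatter matrix $S=n^{-1}\sum_i x_ix_i^T$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Up to a constant, the log-likelihood per observation is
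$$\ell(K)=\operatorname{tr}(KS)-\log M(\tfrac12,\dots,\tfrac12;\boldsymbol\kappa).$$
This concave function is maximised when $\mathbb E\,xx^T=S$. The maximiser $\hat K$ therefore has the eigenvectors of $S$, and its eigenvalues solve the following problem with $a_i=\frac12$ and $r_i=\lambda_i$.

> **Solve for $\boldsymbol\kappa$**
> $$g_i(\mathbf a;\boldsymbol\kappa):=\frac{\partial}{\partial\kappa_i}\log M(\mathbf a;\boldsymbol\kappa)=r_i\quad(1\le i\le m),\qquad r_i>0,\quad \sum_i r_i=1.\tag{2.1}$$

Taking all $a_i=1$ gives the complex Bingham distribution. Taking $m=2$, $\mathbf a=(a,c-a)$ and $(r_1,r_2)=(r,1-r)$ gives the equation of Sra and Karp for $\kappa=\kappa_1-\kappa_2$.

## 3 Solving for $\boldsymbol\kappa$

Throughout, $u_i=r_i/a_i$. The longer proofs are in the appendix.

### 3.1 Existence and Uniqueness

**Theorem 3.1.** *Problem (2.1) has a solution, unique up to a common shift of the $\kappa_i$. For $i\ne j$ it satisfies*
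$$\kappa_i-\kappa_j=\Phi_{ij}\Big(\frac1{u_j}-\frac1{u_i}\Big),\qquad \Phi_{ij}=\frac{\mathbb E y_i\;\mathbb E y_j}{\mathbb E\,y_iy_j}>0,\tag{3.1}$$
*with expectations under $P_{\mathbf a,\boldsymbol\kappa}$. In particular, the $\kappa_i$ are ordered like the $u_i$.*

*Proof.* The mean map of a regular minimal exponential family is a bijection onto the interior of its convex support (Barndorff-Nielsen, 1978, Ch. 9). Apply this with $\kappa_m=0$. Identity (3.1) is derived in Section A.1. ∎

### 3.2 Bounds on the solution

We first extend the three known bounds.

**Theorem 3.2.** *The solution of (2.1) satisfies*
$$\kappa_i-\sum_k r_k\kappa_k\le(cu_i-1)\Big(1+\frac1{u_i}\Big)\qquad(1\le i\le m),\tag{3.2}$$
$$\Phi_{ij}\le\tfrac12\Big(1+\sqrt{1+4(c+1)u_iu_j}\Big)\qquad(i\neq j).\tag{3.3}$$

Inequalities (3.2) confine the solution, modulo shifts, to an explicit simplex. For $m=2$ they read
$$\frac{cr-a}{r(1-r)}\Big(1+\frac{1-r}{c-a}\Big)\le\kappa\le\frac{cr-a}{r(1-r)}\Big(1+\frac ra\Big),$$
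which is $L(r)\le\kappa\le U(r)$. Likewise, (3.3) becomes $|\kappa|\le|B(r)|$.

These bounds involve $c$, which is $p/2$ in the Bingham case. Our main theorem replaces it by an effective dimension. Label the coordinates so that $u_1=\max_i u_i$, and put
$$V=\sum_i a_iu_i^2,\qquad N=V/u_1^2\in[a_1,c].$$
In the Bingham case $N=\operatorname{tr}S^2/(2\lambda_1^2)$, which is half the stable rank of $S$.

**Theorem 3.3.** *For every $j$, the solution of (2.1) satisfies*
$$\kappa_1-\kappa_j=\frac1{u_j}-\frac1{u_1}+\theta_j\,\frac{u_1-u_j}{V},\tag{3.4}$$
*where*

1. *for all $\mathbf a$,* $\ \dfrac{N^2}{(N+1)(N+2)}\le\theta_j\le\dfrac{N+2}{N}$;
2. *if $a_1\ge\frac12$, then also* $\ 0.49\le\theta_j\le3$.

In particular, in every dimension and for every positive definite $S$,
$$0.49\,\frac{\lambda_1-\lambda_j}{\operatorname{tr}S^2}\;\le\;\hat\kappa_1-\hat\kappa_j-\Big(\frac1{2\lambda_j}-\frac1{2\lambda_1}\Big)\;\le\;3\,\frac{\lambda_1-\lambda_j}{\operatorname{tr}S^2}.$$

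If the correction term is dropped, the optimal constants can be found exactly.

**Theorem 3.4.** *In the Bingham case, if $\lambda_j<\lambda_1$, then*
$$\frac12\Big(\frac1{\lambda_j}-\frac1{\lambda_1}\Big)<\hat\kappa_1-\hat\kappa_j\le\frac1{\lambda_j}-\frac1{\lambda_1}.$$
*Neither constant can be improved in any dimension $p\ge2$.*

### 3.3 Closed-form approximation and its precision

Setting $\theta_j=1$ in (3.4) gives $\tilde\kappa_i=-1/u_i+u_i/V$. In the Bingham case this is
$$\boxed{\ \tilde K=-\frac12S^{-1}+\frac{S}{\operatorname{tr}S^2}\ }\tag{3.5}$$
It requires neither special functions nor an eigendecomposition.

**Corollary 3.5.** *In the Bingham case, if $\lambda_j<\lambda_1$, the ratio $R_j=(\hat\kappa_1-\hat\kappa_j)/(\tilde\kappa_1-\tilde\kappa_j)$ satisfies*
$$0.74<R_j<1.45\qquad\text{and}\qquad|R_j-1|\le3/N^2.$$

*Proof.* Put $s=u_j/u_1$, $x=s/N$ and $X=\theta_jx$, so that $R_j=(1+X)/(1+x)$. Since $N\ge(1+s^2)/2\ge s$, we have $x\le1$. Hence $R_j\ge1.49/2$.

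By (A.11) and (A.14), $X(1+X)\le x(1+2/N)\le5x$. Therefore
$$R_j\le\frac{5(1+X)}{5+X+X^2}\le\frac5{2\sqrt5-1}<1.45.$$
Finally, Theorem 3.3 gives $|\theta_j-1|\le3/N$, and $x\le1/N$. ∎

One might expect the errors in the $p-1$ concentrations to accumulate in the likelihood. The next theorem shows that they do not.

**Theorem 3.6.** *There is an absolute constant $C$ such that, for all $p$ and all positive definite $S$,*
$$0\le\ell(\hat K)-\ell(\tilde K)\le C/N^3.$$

For example, if $\lambda_1\le A/p$ with $A$ fixed, then $N\ge p/(2A^2)$. The loss over the entire sample is then $O(n/p^3)$.

## 4 Application to Mixture Modelling

Consider the EM algorithm for a mixture of Bingham distributions. The E-step produces weights $\omega_{ik}$ for observation $i$ and component $k$. Put
$$n_k=\sum_i\omega_{ik},\qquad S_k=n_k^{-1}\sum_i\omega_{ik}x_ix_i^T.$$
Each $S_k$ is positive definite if the data span $\mathbb R^p$. The parameter $K_k$ enters the EM lower bound through $n_k\ell(K_k)$, with $S_k$ in place of $S$.

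Applying (3.5) to each $S_k$ thus gives an explicit M-step. By Theorem 3.6, it maximises the lower bound to within $C\sum_kn_k/N_k^3$, where $N_k$ is half the stable rank of $S_k$. The maximum of the lower bound is at least the current log-likelihood, so one iteration cannot reduce the log-likelihood by more than this amount. The E-step still needs one normalising constant per component.

## 5 Numerical Illustrations

The following numbers are direct evaluations of the formulae above.

**A Watson problem.** Take $p=1000$ and $r=\frac12$. The bounds $L$ and $B$ give $998.99<\kappa<1364.2$, while Theorem 3.3 gives $998.97<\kappa<1004$. For fixed $r$, the width $B(r)-L(r)$ grows linearly in $p$. Our interval has width at most $2.51/r$ whenever $r>1/p$.

**A full spectrum.** Take $p=1000$ and $\lambda_i\propto1001-i$, so that $N\approx166.9$. Theorem 3.3 gives $250.98<\hat\kappa_1-\hat\kappa_{501}<251.01$.

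**The circle.** For $p=2$, the concentration $4$ corresponds to $\lambda_1-\lambda_2=I_1(2)/I_0(2)\approx0.6978$, where $I_\nu$ is the modified Bessel function. Formula (3.5) returns about $3.66$, and $\theta_2\approx1.36$.

## 6 Conclusions

Closed-form bounds for the maximum-likelihood estimate do not depend on the rank-one structure of the Watson model. The bounds $L$, $B$ and $U$ extend to all Bingham distributions, and a correction term governed by the stable rank gives an enclosure with dimension-free constants. The constants in Theorem 3.4 are optimal. We do not claim this for $0.49$ and $3$, and we have not estimated $C$ in Theorem 3.6.

## Appendix A: Mathematical Details

### A.1 Some useful identities

Fix $\boldsymbol\kappa$. For $t>0$ define
$$F(t)=F(\mathbf a;t)=\frac{t^{c-1}}{\Gamma(c)}M(\mathbf a;t\boldsymbol\kappa).$$
This is the convolution on $(0,\infty)$ of the functions $t^{a_i-1}e^{\kappa_it}/\Gamma(a_i)$. Write $F_i=F(\mathbf a+e_i;\cdot)$ and $F_{ij}=F(\mathbf a+e_i+e_j;\cdot)$, and so on, with repeated indices allowed. Primes denote derivatives in $t$. Put
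$$u_i(t)=\frac{F_i}{F},\qquad\Phi_{ij}(t)=\frac{F_iF_j}{FF_{ij}},\qquad q=-(\log F)'',$$
and define $q_i$ and $q_{ij}$ from $F_i$ and $F_{ij}$ in the same way as $q$.

Under $P_{\mathbf a,t\boldsymbol\kappa}$, the Dirichlet integral gives $t\,\mathbb Ey_i=a_iF_i/F$, and $t^2\,\mathbb Ey_iy_j=a_ia_jF_{ij}/F$ for $i\ne j$. So at $t=1$ the notation agrees with Section 3. Also, $u_i$ is analytic at $t=0$, with $u_i(0)=0$ and $u_i'(0)=1/c$.

Since $F_i$ is the convolution of $F$ with $e^{\kappa_it}$, and $\sum_i y_i=1$,
$$F_i'=\kappa_iF_i+F,\qquad\sum_i a_iu_i=t.\tag{A.1}$$
Computing $F_{ij}'$ from (A.1) in two ways gives
$$F_i-F_j=(\kappa_i-\kappa_j)F_{ij}.\tag{A.2}$$
Multiplying by $F/(F_iF_j)$ proves (3.1).

**Lemma A.1.** *For all $i,j$, possibly equal,*
$$w_i:=\frac{u_i'}{u_i}=\kappa_i+\frac1{u_i}-\frac{F'}F=q_iu_i,\tag{A.3}$$
$$\Phi_{ij}(\Phi_{ij}-1)=q_{ij}u_iu_j.\tag{A.4}$$

*Proof.* By (A.1), $(\log F_i)'=\kappa_i+1/u_i$. This gives the first expression for $w_i$, and differentiating it gives the second.

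Next put $\phi=F_{ij}$. By (A.1),
$$F_i=\phi'-\kappa_j\phi,\qquad F_j=\phi'-\kappa_i\phi,\qquad F=\phi''-(\kappa_i+\kappa_j)\phi'+\kappa_i\kappa_j\phi.$$
Hence $F_iF_j-F\phi=\phi'^2-\phi\phi''=q_{ij}\phi^2$, that is, $\Phi_{ij}-1=q_{ij}\phi/F$. Multiply by $\Phi_{ij}$. ∎

**Proof of Theorem 3.2.** At $t=1$, the definition of $F$ gives
$$F'/F=c-1+\sum_k r_k\kappa_k,\qquad q=c-1-\operatorname{Var}_{\mathbf a,\boldsymbol\kappa}(\boldsymbol\kappa\cdot y).$$
Applying the second formula to $\mathbf a+e_i$ and $\mathbf a+e_i+e_j$ yields $q_i\le c$ and $q_{ij}\le c+1$. Now (A.3) gives (3.2), and (A.4) gives (3.3). ∎

*Remark.* The quantity $q_{ij}$ can be negative. In the Bingham case with $p=3$ and $\boldsymbol\kappa=(\tau,0,0)$, we have $q_{23}=\frac52-\operatorname{Var}z$, where $z$ has density proportional to $z^2(1-z/\tau)^{-1/2}e^{-z}$ on $(0,\tau)$. As $\tau\to\infty$ this tends to $-\frac12$, so eventually $\Phi_{23}<1$. It is therefore essential that Theorem 3.3 measures gaps from the largest parameter.

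### A.2 A comparison principle

From now on $\kappa_1=\max_i\kappa_i$. Define
$$\alpha_i=q_i-w_i^2=\frac{u_i'(1-u_i')}{u_i^2},\qquad\beta_i=q_i+w_i^2.$$
Since $w_i=(\log F_i-\log F)'$, we have $w_i'=q-q_i$. Together with $\sum_i a_iu_i''=0$, this gives
$$u_i''=u_i(q-\alpha_i),\qquad q=\sum_i\frac{a_iu_i}t\,\alpha_i.\tag{A.5}$$
Thus $q$ is a convex combination of the $\alpha_i$.

Differentiating $q_i=w_i/u_i$ gives $q_i'=(q-q_i-w_i^2)/u_i$. Consequently,
$$\alpha_i'=\Big(\frac1{u_i}-2w_i\Big)(q-\alpha_i)-2w_i\alpha_i,\tag{A.6}$$
$$\beta_i'=\Big(\frac1{u_i}+2w_i\Big)(q-\beta_i)+2w_i^3.\tag{A.7}$$

**Lemma A.2 (Positivity).** *If $a_1>1$, then $0<u_i'<1$ for all $i$ and all $t>0$. Hence $w_i$, $\alpha_i$ and $q$ are positive.*

*Proof.* By (A.1), $F'-\kappa_1F=F(\mathbf a-e_1;\cdot)>0$. So (A.3) gives $u_i'=1-(F'/F-\kappa_i)u_i<1$.

All the $u_i'$ are positive for small $t$. Suppose $t_0$ is the first time at which one of them, say $u_k'$, vanishes. Then $u_k''(t_0)\le0$. At $t_0$ all $\alpha_i$ are nonnegative, and at least one is positive because $\sum_i a_iu_i'=1$. By (A.5), $q>0$ and $u_k''=u_kq>0$ there, a contradiction. ∎

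**Lemma A.3 (Comparison).** *If $a_1>1$, then for all $i$ and all $t>0$,*
$$w_i\le w_1,\qquad\alpha_1\le\alpha_i,\qquad\beta_i\le\beta_1,\qquad\alpha_1\le q\le\beta_1.$$
*In particular, $u_1$ is convex.*

*Proof.* If $\kappa_i=\kappa_1$, then $F_i=F_1$ and the first three inequalities are equalities. Let $I=\{i:\kappa_i<\kappa_1\}$. By (A.2),
$$\frac{u_1}{u_i}=1+(\kappa_1-\kappa_i)\frac{F_{1i}}{F_i}.\tag{A.8}$$
The last ratio is the function $u_1$ belonging to $\mathbf a+e_i$, so it has positive derivative by Lemma A.2. Hence $u_i<u_1$ and $0<w_i<w_1$ for $i\in I$.

As $t\to0$, (A.8) shows that $w_1-w_i\to(\kappa_1-\kappa_i)/(c+1)$, and that $q_i-q_1=(\log(u_1/u_i))''$ stays bounded. Since $w_1+w_i\sim2/t$, for small $t$ and $i\in I$ we have $|q_i-q_1|<w_1^2-w_i^2$. Equivalently,
$$\alpha_i-\alpha_1>0\qquad\text{and}\qquad\beta_1-\beta_i>0.$$

Suppose $t_0$ is the first time at which one of these finitely many differences vanishes. Its derivative at $t_0$ must be nonpositive. At $t_0$ we still have $\alpha_1\le\alpha_k\le\beta_k\le\beta_1$ for all $k$, so $\alpha_1\le q\le\beta_1$ by (A.5).

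*Case i:* $\alpha_i=\alpha_1=\alpha$ at $t_0$, with $i\in I$. Here $\alpha>0$, and (A.6) gives
$$(\alpha_i-\alpha_1)'=(q-\alpha)\Big[\frac1{u_i}-\frac1{u_1}+2(w_1-w_i)\Big]+2\alpha(w_1-w_i)>0.$$

*Case ii:* $\beta_i=\beta_1=\beta$ at $t_0$, with $i\in I$. For every $k$ we have $(1/u_k+2w_k)^2=u_k^{-2}+4\beta_k$. So (A.7) gives
$$(\beta_1-\beta_i)'=(\beta-q)\Big[\sqrt{u_i^{-2}+4\beta}-\sqrt{u_1^{-2}+4\beta}\Big]+2(w_1^3-w_i^3)>0.$$

Both cases are impossible, so the inequalities persist for all $t$. The claims about $q$ and $u_1''$ now follow from (A.5). ∎

### A.3 Dimension-free bounds

Now let $\mathbf a$ be arbitrary. The condition $a_1>1$ fails in the Bingham case, but it always holds for $\mathbf a+e_1$, and this suffices. At $t=1$ put
$$s_i=\frac{u_i}{u_1}\in(0,1],\qquad X_i=\Phi_{1i}-1,\qquad Y_i=\frac{X_i}{s_i},$$
$$\rho=X_1=Y_1,\qquad H=\rho(1+2\rho),\qquad Z=Z(\mathbf a)=u_1'(1).$$
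Then $N=\sum_i a_is_i^2$. By (3.1), equation (3.4) holds with
$$\theta_j=NY_j.\tag{A.9}$$

**Lemma A.4.** *For every $i$ we have $Z(\mathbf a+e_i)=Y_i/(1+X_i)$. Moreover,*
$$0<X_i\le\rho\le Y_i,\tag{A.10}$$
$$Y_i(1+X_i)+X_i^2\le H,\qquad Z\le H,\tag{A.11}$$
$$\sum_i a_is_i\frac{X_i}{1+X_i}=\frac1{1+\rho},\tag{A.12}$$
$$\sum_i a_is_i(Z+X_i-Y_i)=1,\tag{A.13}$$
$$\rho\le1/N,\qquad H\le(N+2)/N^2.\tag{A.14}$$

*Proof.* Mark the quantities belonging to $\mathbf a+e_1$ by a superscript $+$. The definitions and Lemma A.1 give
$$u_i^+=\frac{u_i}{1+X_i},\qquad q_i^+=q_{1i}=\frac{Y_i(1+X_i)}{u_1^2},\qquad w_i^+=\frac{X_i}{u_1},\qquad q^+=q_1=\frac Z{u_1^2}.$$
Likewise, $Z(\mathbf a+e_i)=q_{1i}(F_{1i}/F_i)^2=Y_i/(1+X_i)$.

Apply Lemmas A.2 and A.3 to $\mathbf a+e_1$. The inequalities $0<w_i^+\le w_1^+$ say that $0<X_i\le\rho$. The inequalities $\beta_i^+\le\beta_1^+$ and $q^+\le\beta_1^+$ are (A.11).

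To finish (A.10), consider
$$G=\frac{F_{11}}{F_{1i}}=1+(\kappa_1-\kappa_i)\frac{F_{11i}}{F_{1i}}.$$
It is convex, by Lemma A.3 applied to $\mathbf a+e_1+e_i$. Therefore
$$0\le G''/G=q_{1i}-q_{11}+(w_1^+-w_i^+)^2.$$
Multiplying by $u_1^2$ gives
$$Y_i(1+X_i)\ge\rho(1+\rho)-(\rho-X_i)^2=\rho(1+X_i)+X_i(\rho-X_i),$$
so $Y_i\ge\rho$.

Subtracting $\sum_i a_iu_i^++u_1^+=1$ from $\sum_i a_iu_i=1$, and dividing by $u_1$, gives (A.12).

By (A.3) and (3.1),
$$w_1-w_i=X_i\Big(\frac1{u_i}-\frac1{u_1}\Big)=\frac{Y_i-X_i}{u_1}.$$
Since $w_1=Z/u_1$, we get $u_i'=s_i(Z+X_i-Y_i)$. Thus (A.13) is the identity $\sum_i a_iu_i'=1$.

Finally, rewrite (A.12) as
$$\sum_i a_is_i^2\,\frac{Y_i(1+\rho)}{1+X_i}=1.\tag{A.15}$$
By (A.10), each fraction is at least $\rho$. Hence $\rho N\le1$, which gives (A.14). ∎

The next lemma is needed only for the constant $3$.

**Lemma A.5.** *If $a_1\ge\frac12$, then $Z(\mathbf a)\le3$.*

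*Proof.* Suppose that $Z(\mathbf a^0)>3$ for some $\mathbf a^0$ with $a_1^0\ge\frac12$. On the lattice $\mathbf a^0+\mathbb Z_{\ge0}^m$ we have $N\ge\frac12$, so $\rho\le2$ and $Z\le10$ by Lemma A.4. Hence, for $\varepsilon>0$, the function $Z-\varepsilon\log c$ attains its maximum over the lattice at some point $\mathbf a$.

At this point $Z\ge Z(\mathbf a^0)>3$, so $\rho>1$ by (A.11). Comparing with the neighbour $\mathbf a+e_i$ gives
$$\frac{Y_i}{1+X_i}\le Z+\frac\varepsilon c.$$
We claim that, for every $i$,
$$Y_i-X_i-Z\le(Z-1)\rho\,\frac{X_i}{1+X_i}+\frac{2\varepsilon}c.\tag{A.16}$$

*Case i:* $1+X_i\le\rho$. The preceding inequality gives $Y_i-X_i-Z\le(Z-1)X_i+2\varepsilon/c$, which implies (A.16).

*Case ii:* $1+X_i>\rho$. By (A.11) and $Z>3$,
$$\begin{aligned}(Y_i-X_i-Z)(1+X_i)&\le H-X_i^2-(X_i+3)(1+X_i)\\&=\rho+2\rho^2-2(1+X_i)^2-1\\&<\rho-1<X_i.\end{aligned}$$
This implies (A.16), because $(Z-1)\rho>1$.

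Multiply (A.16) by $a_is_i$ and sum over $i\ne1$. Using (A.12), (A.13) and $\sum_i a_is_i\le c$, we obtain
$$a_1Z-1\le(Z-1)\frac{\rho(1-a_1\rho)}{1+\rho}+2\varepsilon.$$
Here $\rho(1-a_1\rho)\le1/(4a_1)\le\frac12$ and $1+\rho>2$. Therefore $Z/2-1\le(Z-1)/4+2\varepsilon$, and so $Z(\mathbf a^0)\le Z\le3+8\varepsilon$. Letting $\varepsilon\to0$ gives a contradiction. ∎

**Proof of Theorem 3.3.** *Lower bounds.* Put $Q=(1+\rho)(1+2\rho)$. The fraction in (A.15) equals $\rho$ for $i=1$. By (A.11), it is at most $(1+\rho)H=\rho Q$ for every $i$. Hence $1\le a_1\rho+(N-a_1)\rho Q$. With (A.9) and (A.10), this yields
$$\theta_j\ge\rho N\ge\frac1Q+a_1\rho\Big(1-\frac1Q\Big).$$
Since $\rho\le1/N$, the first term alone is at least $N^2/((N+1)(N+2))$.

If $a_1\ge\frac12$, the same inequality gives
$$Q(\theta_j-0.49)\ge\rho^3+0.52\rho^2-1.47\rho+0.51\ge0.52\rho^2-0.72\rho+0.26>0.$$
The middle step uses $\rho^3\ge\frac34\rho-\frac14$ for $\rho\ge0$. The last quadratic has negative discriminant.

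*Upper bounds.* By (A.11) and (A.14), $\theta_j\le NH\le(N+2)/N$. This is at most $3$ when $N\ge1$.

It remains to treat $N<1$ with $a_1\ge\frac12$. Lemma A.5, applied to $\mathbf a+e_j$, gives $Y_j\le3(1+X_j)$. Thus $Y_j^2\le3Y_j(1+X_j)\le3H$, and so $\theta_j^2\le3(N+2)<9$. ∎

### A.4 The optimal constants without correction

**Proof of Theorem 3.4.** By (3.1), the claim is that $1<\Phi_{1j}\le2$. The lower bound is part of (A.10).

For the upper bound, condition on all coordinates other than $y_1$ and $y_j$, and put $T=y_1+y_j$. The pair $(y_1,y_j)/T$ then has law $P_{(1/2,1/2),\,T(\kappa_1,\kappa_j)}$. Let $v_1$ and $v_j$ be twice the conditional means of $y_1$ and $y_j$.

The $u$-values of this two-variable problem are $v_1/T$ and $v_j/T$. They sum to $2$, so their product is at most $1$. By (3.3) with $c=1$, the factor $\Phi$ of this problem is at most $2$. With $\gamma=(\kappa_1-\kappa_j)/2$, identity (3.1) then gives $1/v_j-1/v_1\ge\gamma$, that is,
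$$v_j\le\frac{v_1}{1+\gamma v_1}.$$
The right side is concave in $v_1$. Jensen's inequality gives $u_j\le u_1/(1+\gamma u_1)$, which is $\Phi_{1j}\le2$.

For sharpness, fix $p$. We have $X_j=\theta_js_j/N\le6s_j$, so $\Phi_{1j}\to1$ as $\lambda_j\to0$. Next let $\lambda_1>\lambda_2$ both tend to $\frac12$. Then $s_2\to1$, and $s_i\to0$ for $i\ge3$. Since $s_2\rho\le X_2\le\rho\le2$, equation (A.12) forces $(\rho-1)/(1+\rho)\to0$. Hence $\rho\to1$, $X_2\to1$ and $\Phi_{12}\to2$. ∎

### A.5 The loss in likelihood

**Proof of Theorem 3.6.** Here all $a_i=\frac12$, and every implied constant is absolute. For a vector $b$, write $\operatorname{osc}b=\max_i b_i-\min_i b_i$. Let $u_i=2\lambda_i$, and put
$$v_i=\frac{g_i(\mathbf a;\tilde{\boldsymbol\kappa})}{a_i},\qquad W=\sum_i a_iv_i^2,\qquad\delta=\sum_i a_i(u_i-v_i)_+=\sum_i a_i(v_i-u_i)_+.$$
The matrices $\hat K$ and $\tilde K$ are diagonal in an eigenbasis of $S$. Concavity of $\ell$ and the bounds $-3/N\le\theta_j-1\le2/N$ give
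$$\ell(\hat K)-\ell(\tilde K)\le\sum_i a_i(u_i-v_i)(\hat\kappa_i-\tilde\kappa_i)\le\delta\operatorname{osc}(\hat{\boldsymbol\kappa}-\tilde{\boldsymbol\kappa})\le\frac{5\delta}{N^2u_1}.\tag{A.17}$$

The largest entry of $\tilde{\boldsymbol\kappa}$ is $\tilde\kappa_1$. So Theorem 3.3 also applies to the pair $(\tilde{\boldsymbol\kappa},v)$, with factors that we call $\tilde\theta_i$. Comparing it with the definition of $\tilde{\boldsymbol\kappa}$ gives
$$b_i:=\frac1{v_i}-\frac1{u_i}=\text{const}-\frac{u_i}V-\tilde\theta_i\,\frac{v_1-v_i}W.\tag{A.18}$$
Put $E=\operatorname{osc}b$. Since $\sum_i a_iu_i=\sum_i a_iv_i$, we have $\min_i b_i\le0\le\max_i b_i$, and hence $|b_i|\le E$. Thus $|u_i-v_i|\le Eu_iv_i$. The two expressions for $\delta$ now give
$$\delta\le E\min(V,W).\tag{A.19}$$

*A first estimate.* We have $u_1\le\sqrt{2V}$, $v_1\le\sqrt{2W}$ and $0<\tilde\theta_i\le3$. So (A.18) gives $E\le4\sqrt2/\sqrt{\min(V,W)}$. By (A.19),
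$$|\sqrt V-\sqrt W|\le\Big(\sum_i a_i(u_i-v_i)^2\Big)^{1/2}\le2\sqrt2\,\delta\le16\sqrt{\min(V,W)}.$$
Therefore $V$ and $W$ are comparable, $E=O(V^{-1/2})$ and $\delta=O(V^{1/2})$. By (A.17), the loss is $O(N^{-3/2})$. This proves the theorem for $N$ below any fixed absolute threshold.

*Large $N$.* Now $Eu_1=O(N^{-1/2})$ is small. Hence
$$v_i=\frac{u_i}{1+b_iu_i}=u_i\big(1+O(Eu_1)\big),\qquad W=V\big(1+O(Eu_1)\big).$$
In particular, $W/v_1^2$ is comparable to $N$, so $\tilde\theta_i=1+O(1/N)$. Rewrite (A.18) as
$$b_i=\text{const}+\Big(\frac{v_i}W-\frac{u_i}V\Big)-(\tilde\theta_i-1)\frac{v_1-v_i}W.$$
Taking oscillations and using $V=Nu_1^2$ gives
$$E=O\Big(\frac EN\Big)+O\Big(\frac1{N^2u_1}\Big).$$
For $N$ above an absolute threshold, the first term can be absorbed into the left side. Then (A.19) gives $\delta\le EV=O(u_1/N)$, and (A.17) bounds the loss by $O(N^{-3})$. ∎
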